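\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\OPT}{OPT}

\title{On the Approximation Ratio of the Lin-Kernighan Algorithm for the (1,2)-TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the \textsc{(1,2)-TSP} the approximation ratio of the $k$-Opt algorithm is known to converge to $\frac{11}{10}$ as $k$ grows. We show that the Lin-Kernighan algorithm cannot reach this value, however deep it searches. For every choice of its two depth parameters its ratio on instances with $n\geq 12$ vertices is at least $\frac65-\frac2n$. This is asymptotically tight: the ratio is at most $\frac65+\epsilon$ if both parameters and $n$ are large enough in terms of $\epsilon$. The value $\frac65$ depends on the rule that a new edge may lead back to the first vertex of the search only to finish a move. For local search with arbitrary sequential moves we prove a lower bound of $\frac76-\frac2n$ that holds for moves of any size. It is again asymptotically tight, for large $n$ and moves of large constant size.
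\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; (1,2)-TSP; Lin-Kernighan algorithm; sequential moves; approximation ratio}

\section{Introduction}
The traveling salesman problem (TSP) asks for a shortest tour through $n$ vertices with given pairwise distances. The $k$-Opt algorithm exchanges up to $k$ edges of a tour as long as this makes the tour shorter. The algorithm of Lin and Kernighan \cite{LK} considers only \emph{sequential} exchanges, in which the old and the new edges alternate along one closed walk, but it places no bound on their size. Lin and Kernighan already observed that some exchanges are not sequential. The standard example is the exchange of four edges that is now called a double bridge.

For the \textsc{Metric TSP} this restriction does not affect the known guarantee. Answering questions of Chandra, Karloff and Tovey \cite{CKT}, Zhong \cite{Zhong} proved an approximation ratio of $O(\sqrt[k]{n})$ for $k$-Opt. He obtained the same bound for the parameterized Lin-Kernighan algorithm of \cite{KV} with suitable parameters.

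In the \textsc{(1,2)-TSP} all distances are 1 or 2. Papadimitriou and Yannakakis \cite{PY} gave a $\frac76$-approximation algorithm. The ratio was lowered to $\frac87$ by Berman and Karpinski \cite{BK}, and Adamaszek, Mnich and Paluch \cite{AMP} achieved $\frac87$ with a faster algorithm. The ratios of 2-Opt and 3-Opt are $\frac32$ and $\frac{11}{8}$ \cite{KMSV,Zhong3}. Zhong \cite{Zhong} constructed instances on which $k$-Opt has ratio arbitrarily close to $\frac{11}{10}$ for each fixed $k$. Recently he proved the upper bound $\frac{11}{10}+O(\frac{1}{\log k})$ \cite{Zhong26}. Neither of these two results covers the Lin-Kernighan algorithm, and we are not aware of an analysis of it for the \textsc{(1,2)-TSP} beyond the guarantees inherited from 2-Opt and 3-Opt.

\medskip
\noindent\textbf{New results.}
We show that for the Lin-Kernighan algorithm the lower bound of $\frac{11}{10}$ can be raised to $\frac65$, and that no larger constant is valid for all parameters and large $n$. The algorithm and its parameters $p_1,p_2$ are described in Subsection~\ref{sec lk}. We write $\OPT$ for the length of an optimal tour.

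\begin{theorem}\label{lk lower}
For every $n\geq 12$ there is a \textsc{(1,2)-TSP} instance with $n$ vertices and $\OPT=n$ that has a tour of length at least $\frac65n-2$ which the Lin-Kernighan algorithm does not improve. This holds for all $p_1,p_2$ and every order in which candidates are examined.
\end{theorem}

\begin{theorem}\label{lk upper}
For every $\epsilon>0$ there are $k$ and $n_0$ with the following property. On every \textsc{(1,2)-TSP} instance with $n\geq n_0$ vertices the Lin-Kernighan algorithm with $p_1\geq 2k-1$ and $p_2\geq 2k-4$ returns a tour of length at most $\OPT+(\frac15+\epsilon)n\leq(\frac65+\epsilon)\OPT$.
\end{theorem}

Theorem~\ref{lk lower} uses more than the restriction to sequential moves. The algorithm also requires positive partial gains, and it returns to its first vertex along a new edge only to finish the move. The next two theorems determine the price of the restriction to sequential moves alone.

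\begin{theorem}\label{seq lower}
For every $n\geq 12$ there is a \textsc{(1,2)-TSP} instance with $n$ vertices and $\OPT=n$ that has a tour of length at least $\frac76n-2$ without an improving sequential move of any size.
\end{theorem}

\begin{theorem}\label{seq upper}
For every $\epsilon>0$ there are $k$ and $n_0$ with the following property. In every \textsc{(1,2)-TSP} instance with $n\geq n_0$ vertices, each tour without an improving sequential $k$-move has length at most $\OPT+(\frac16+\epsilon)n\leq(\frac76+\epsilon)\OPT$.
\end{theorem}

Together with \cite{Zhong,Zhong26} we get three different limits when first $n$ and then $k$ tends to infinity:
\begin{center}
\begin{tabular}{l|c}
moves & limit of the approximation ratio\\ \hline
all $k$-moves \cite{Zhong,Zhong26} & $11/10$\\
sequential $k$-moves & $7/6$\\
Lin-Kernighan, $p_1=2k-1$, $p_2=2k-4$ & $6/5$
\end{tabular}
\end{center}
Thus the agreement between the guarantees for $k$-Opt and Lin-Kernighan in \cite{Zhong} does not extend to the \textsc{(1,2)-TSP}. The constants $k$ and $n_0$ in our upper bounds are very large. For small parameters, such as the original ones of \cite{LK}, we obtain only the lower bound.

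\medskip
\noindent\textbf{Outline of the paper.}
After the preliminaries, Section~\ref{sec outline} explains the ideas of the proofs. Section~\ref{sec lower} contains the two constructions. We prove the upper bound for sequential moves in Section~\ref{sec seq} and the one for the Lin-Kernighan algorithm in Section~\ref{sec lk upper}.

\subsection{Preliminaries}
\subsubsection{(1,2)-TSP and Sequential Moves}
An instance is a complete graph on a set $V$ of $n$ vertices with edge costs in $\{1,2\}$. We identify tours and other subgraphs with their edge sets. An edge of cost 1 is a \emph{unit edge}, and an edge of cost 2 in a tour is a \emph{gap} of this tour. A tour with $p$ gaps has length $n+p$.

Let $T$ be a tour. Its edges are the \emph{tour edges}, all others are \emph{non-tour edges}. An \emph{alternating trail} is a walk $W=(w_0,\dots,w_l)$ with pairwise distinct edges such that $w_iw_{i+1}\in T$ if and only if $i$ is even. Vertices may be repeated. The \emph{gain} of $W$ is the cost of its tour edges minus the cost of its non-tour edges. We call $W$
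\begin{itemize}
\item \emph{closed} if $l>0$ is even and $w_l=w_0$,
\item \emph{proper} if $(w_0,\dots,w_i)$ has positive gain for all even $i$ with $0<i\leq l$,
\item \emph{non-returning} if $w_i\neq w_0$ for all even $i$ with $0<i<l$.
\end{itemize}
A \emph{sequential $k$-move} is a closed alternating trail $W$ with at most $k$ tour edges for which $T\triangle E(W)$ is a tour. It is \emph{improving} if its gain is positive. A tour is \emph{2-optimal} if it has no improving sequential 2-move. This is the usual notion, because every exchange of two edges is sequential.

\subsubsection{Lin-Kernighan Algorithm}\label{sec lk}
We use the version of Korte and Vygen \cite[Section 21.3]{KV}, on which the analysis in \cite{Zhong} is based. It extends an alternating trail $W=(w_0,\dots,w_i)$ by depth-first search and keeps the best gain $g^*$ found so far. Initially $g^*=0$ and every vertex is a candidate for $w_0$.
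\begin{itemize}
\item If $i$ is even, the candidates for $w_{i+1}$ are the vertices $w$ with $w_iw\in T\setminus E(W)$. If $i>p_2$, then $(w_0,\dots,w_i,w,w_0)$ must in addition be a sequential move.
\item If $i$ is odd and $(w_0,\dots,w_i,w_0)$ is a sequential move of gain more than $g^*$, this move is stored and $g^*$ is updated. The candidates for $w_{i+1}$ are the vertices $w\notin\{w_0,w_i\}$ with $w_iw\notin T\cup E(W)$ for which $(w_0,\dots,w_i,w)$ has gain more than $g^*$.
\item Suppose no candidate for $w_i$ is left. If $g^*>0$, the stored move is applied and the search starts again. Otherwise the search goes back to depth $\min\{i-1,p_1\}$, and it stops if this number is negative.
\end{itemize}
Lin and Kernighan used $p_1=5$ and $p_2=2$. We need only the following properties.

\begin{lemma}\label{lk properties}
\begin{enumerate}
\item[(i)] Every move applied by the algorithm is an improving sequential move that is proper and non-returning.
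\item[(ii)] If $k\geq2$, $p_1\geq2k-1$ and $p_2\geq2k-4$, then the output has no improving sequential $k$-move that is proper and non-returning. In particular, it is 2-optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the candidate rule for odd $i$. In the last search we have $g^*=0$ throughout, and all candidates up to depth $2k-1$ are tried. The vertices of a proper non-returning sequential $k$-move are candidates at their respective depths, since the additional condition for even $i$ can apply only to its $k$th tour edge. So the move would have been found. Finally, an improving 2-move has four distinct vertices and consists of two pairs of a tour edge and the following non-tour edge. Starting with a pair of positive gain makes it proper.
\end{proof}

\section{Outline of the Analysis}\label{sec outline}
Both constructions consist of many alternating 4-cycles. Each of them would remove one gap, but each one alone splits the tour. Two of them form an improving double bridge. To make such a combination sequential we have to give up a unit edge next to each 4-cycle, and this cancels the gain. If the 4-cycles are pairwise non-adjacent, no lost edge can serve two of them. This takes six vertices per gap. Against the Lin-Kernighan algorithm half of the separating vertices can be omitted, since its search never gets beyond the 4-cycle in which it starts.

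For the upper bounds we follow the scheme of Zhong \cite{Zhong26}. We change the unit edges of the tour in small steps that lose nothing and bring them closer to an optimal tour. Many steps are made in parallel, so a bounded number of rounds leads to an improvement. Tracing it back through the rounds gives a move of bounded size.

The move obtained in \cite{Zhong26} need not be sequential, so we need different steps and a different counting argument. Two kinds of obstacles can appear: cycles, which prevent us from getting a tour, and completely exchanged components of the difference of the two tours, which prevent us from getting a single trail. We pay for obstacles by giving up edges, where one edge can serve several obstacles. The main work is to show that six vertices can be charged to almost every remaining gap when few steps are possible (Lemma~\ref{counting}).

The Lin-Kernighan algorithm can find the resulting improvement if its search can first pass through two gaps by adding only unit edges. We call such a beginning a starter. If there is no short starter, a direct argument charges five vertices to almost every gap (Lemma~\ref{no starter}).

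\section{Lower Bounds}\label{sec lower}
Let $m\geq2$ be even. The instance $I_m$ has $6m$ vertices, which we list in the order of the tour
\[
T=(y_1,u_1,v_1,\ y_2,u_2,v_2,\ \dots,\ y_m,u_m,v_m,\ z_1,a_1,b_1,\ \dots,\ z_m,a_m,b_m).
\]
The unit edges are the edges of $T$ other than $u_1v_1,\dots,u_mv_m$, together with $v_ia_i$ and $u_ib_i$ for all $i$. All other edges have cost 2, so $T$ has $m$ gaps. The instance $J_m$ has $5m+1$ vertices and is defined in the same way after deleting $y_2,\dots,y_m$ from the list (Figure~\ref{fig}). In both instances we may insert further vertices into the list between $v_m$ and $z_1$. These, the $y_i$ and the $z_i$ are called \emph{separators}. No separator is incident with a non-tour unit edge.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.05cm,y=1.5cm]
\draw[thick] (1,0)--(12,0);
\draw[thick] (1,1)--(2,1);
\foreach \i in {1,2,3} \draw[thick] (3*\i,1)--(3*\i+2,1);
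\foreach \i in {1,2,3,4} {
  \draw[thick,dashed] (3*\i-1,1)--(3*\i,1);
  \draw[thick,red] (3*\i-1,1)--(3*\i,0) (3*\i,1)--(3*\i-1,0);
  \fill (3*\i-1,1) circle (2pt) node[above] {$u_{\i}$};
  \fill (3*\i,1) circle (2pt) node[above] {$v_{\i}$};
  \fill (3*\i-2,0) circle (2pt) node[below] {$z_{\i}$};
  \fill (3*\i-1,0) circle (2pt) node[below] {$a_{\i}$};
  \fill (3*\i,0) circle (2pt) node[below] {$b_{\i}$};
}
\fill (1,1) circle (2pt) node[above] {$y_1$};
\end{tikzpicture}
\caption{The instance $J_4$. The tour $T$ consists of the horizontal edges and the unit edges $v_4z_1$ and $b_4y_1$, which are not drawn. Its gaps are dashed. The diagonal edges are the non-tour unit edges.}
\label{fig}
\end{figure}

Let $C_i$ be the alternating cycle $(u_i,v_i,a_i,b_i,u_i)$.

\begin{lemma}\label{instances}
In both instances $\OPT=n$, and $T\triangle C_i$ is not a tour for any $i$.
\end{lemma}

\begin{proof}
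In $T\triangle C_i$ the edge $v_ia_i$ closes the part of $T$ from $v_i$ to $a_i$ to a cycle that misses $u_i$. Now apply all $C_i$ at once. The result consists of unit edges. It arises from the oriented tour $T$ by making $b_i$ the successor of $u_i$ and $v_i$ the successor of $a_i$. Starting at $y_1$ and following successors, we meet the vertices $u_i$ and $a_i$ in the order
\[
u_1,a_2,u_3,a_4,\dots,u_{m-1},a_m,\ a_1,u_2,a_3,u_4,\dots,a_{m-1},u_m
\]
and then return to $y_1$. Every cycle of the result contains some $u_i$ or $a_i$, so it is a tour.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lk lower}]
Take $J_m$ with $m=2\lfloor\frac{n-1}{10}\rfloor\geq\frac n5-2$ and insert separators to get $n$ vertices. Suppose the algorithm applies a move $(w_0,\dots,w_l)$ to $T$. By Lemma~\ref{lk properties} it is proper and non-returning.

Since $(w_0,w_1,w_2)$ has positive gain, $w_0w_1$ is a gap and $w_1w_2$ is a unit edge. Hence $(w_0,w_1,w_2)$ is $(u_i,v_i,a_i)$ or $(v_i,u_i,b_i)$ for some $i$, and its gain is 1. The edge $w_2w_3$ has cost 1, so $w_3w_4$ must be a unit edge as well. Thus $w_3$ is not a separator, which leaves $\{w_2,w_3\}=\{a_i,b_i\}$. The only non-tour unit edge at $w_3$ leads to $w_0$. As the move is non-returning, it ends there and equals $C_i$. This contradicts Lemma~\ref{instances}.
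\end{proof}

\begin{proof}[Proof of Theorem~\ref{seq lower}]
Take $I_m$ with $m=2\lfloor\frac n{12}\rfloor\geq\frac n6-2$ and insert separators to get $n$ vertices. Let $T'$ be any shorter tour. Each unit edge either joins two separators and lies in $T$, or is incident with exactly one of the sets $V(C_i)$. The tour $T$ has five unit edges incident with each $V(C_i)$. So for some $i$ the tour $T'$ has at least six.

There are three unit edges inside $V(C_i)$, forming the path $(v_i,a_i,b_i,u_i)$. Four unit edges leave $V(C_i)$, one at each vertex, and they lie in $T$. If $T'$ contained all three inner edges, it could contain only two of the leaving ones. Hence $T'$ contains all four leaving edges and two inner edges, which must be $v_ia_i$ and $u_ib_i$. Therefore $C_i$ is a connected component of $T\triangle T'$. If $T'$ arose by a sequential move, then $T\triangle T'$ would be connected and thus equal to $C_i$. This contradicts Lemma~\ref{instances}.
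\end{proof}

\section{Upper Bound for Sequential Moves}\label{sec seq}
In this and the next section we fix an integer $M\geq4$. A quantity is \emph{bounded} if it is at most a function of $M$ alone, and we assume that $n$ is sufficiently large in terms of $M$. Let $T$ be a 2-optimal tour with $p\geq1$ gaps. Among the optimal tours choose $T^*$ with $|T\cap T^*|$ maximal, and let $p^*$ be its number of gaps. From now on, distance means the number of edges of a shortest path in the graph $(V,T\cup T^*)$. Let $B(r,d)$ be the set of vertices at distance at most $d$ from $r$. Since all degrees are at most 4, we have $|B(r,d)|\leq4^{d+1}$.

\subsection{Blocks, Ports and States}
A \emph{block} is a connected component of $(V,T\triangle T^*)$ with at least one edge. Every vertex of a block is incident with equally many of its edges from $T$ and from $T^*$. Hence the block has an Eulerian closed trail that alternates between $T$ and $T^*$ \cite{Kotzig}. We fix one for each block.

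A \emph{port} at a vertex $v$ is either an edge of $T\cap T^*$ at $v$, in which case we call it \emph{common}, or a pair of edges that follow each other at $v$ on a fixed trail. Every vertex has two ports, so there are $2n$ in total. Each port contains exactly one edge of $T$ and exactly one edge of $T^*$, and each edge of $T\cup T^*$ lies in exactly one port at each of its endpoints.

\begin{lemma}\label{block size}
Let $K$ be a block with at most $M$ vertices and let $d$ edges of $T^*$ leave $V(K)$. Then these edges lie in $T\cap T^*$, and we have $|V(K)|\geq4$ and $2|V(K)|+d\geq12$.
\end{lemma}

\begin{proof}
No edge of $T\triangle T^*$ leaves $V(K)$. A closed alternating trail has at least four edges and hence at least four vertices. As $d$ is even and positive, it remains to exclude $|V(K)|=4$ and $d=2$. In that case $K$ is a 4-cycle, and both tours traverse $V(K)$ as a path between the same two leaving edges. So $T\triangle K$ and $T^*\triangle K$ are tours. Since $T$ is 2-optimal, $K\cap T$ costs at most as much as $K\cap T^*$. Then $T^*\triangle K$ is optimal and shares more edges with $T$, a contradiction.
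\end{proof}

We declare the gaps of $T^*$ \emph{forbidden}, as well as one edge of $T^*\setminus T$ in each block with more than $M$ vertices. There are at most $p^*+\frac nM$ forbidden edges.

Let $G\subseteq T\cup T^*$. A port is \emph{free} if $G$ contains none of its edges. A block is \emph{closed} if $G$ contains all edges of $T^*$ that are incident with its vertices. The \emph{obstacles} of $G$ are its cycles and the closed blocks. An edge \emph{hits} a cycle if it lies on the cycle, and it hits a block if it is incident with a vertex of the block.

\begin{definition}
A \emph{state} is a pair $\sigma=(G,X)$ with $X\subseteq G\cap T^*$ such that
\begin{enumerate}
\item[(S1)] $G$ is a set of unit edges of $T\cup T^*$ that contains all unit edges of $T\cap T^*$ and no forbidden edge,
\item[(S2)] $G$ contains at most one edge of each port,
\item[(S3)] every cycle of $G$ has at most $M$ vertices,
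\item[(S4)] every obstacle of $G$ is hit by an edge of $X$.
\end{enumerate}
The edges of $X$ are the \emph{marks}. The \emph{weight} of $\sigma$ is $\omega(\sigma):=n-|G|+|X|$ and its \emph{potential} is $\Psi(\sigma):=\omega(\sigma)+|G\triangle T^*|$.
\end{definition}

In a state, $G$ has maximum degree at most 2 and $G\setminus X$ is a union of $\omega(\sigma)$ disjoint paths covering $V$. There are $2(n-|G|)$ free ports. Every obstacle is connected in $T\cup T^*$ and has at most $M$ vertices, and every cycle of $G$ has an edge outside $T^*$. We call a vertex \emph{plain} if it lies in no closed block. A vertex at which $G$ misses an edge of $T^*$ is plain. In particular, this holds for the endpoints of an edge of $G\setminus T^*$.

Let $F_0$ be the set of unit edges of $T$. Then $\sigma_0:=(F_0,\emptyset)$ is a state with weight $p$ and potential at most $3n$.

\begin{definition}
A \emph{step at the vertex $r$} changes a state $\sigma=(G,X)$ into a state $\sigma'=(G',X')$ such that
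\begin{enumerate}
\item[(a)] $\omega(\sigma')\leq\omega(\sigma)$ and $\Psi(\sigma')<\Psi(\sigma)$,
\item[(b)] all edges of $G\triangle G'$ and $X\triangle X'$ have both endpoints in $B(r,4M)$,
\item[(c)] if $G'\setminus G\neq\emptyset$, then $G$ has a component $P$ with at most $M$ vertices such that $G'\setminus G$ is a single edge with an endpoint in $P$, or a set of edges with both endpoints in $P$.
\end{enumerate}
The vertex $r$ is \emph{active} in $\sigma$ if there is a step at $r$ starting from $\sigma$.
\end{definition}

Two states \emph{agree on} a vertex set if they have the same edges and the same marks at all of its vertices.

\begin{lemma}\label{transfer}
Consider a step at $r$ from $\sigma$ to $\sigma'$, and a state $\tau$ that agrees with $\sigma$ on $B(r,5M)$. Making the same changes in $\tau$ gives a state $\tau'$. Weight and potential change by the same amounts as in the step.
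\end{lemma}

\begin{proof}
Conditions (S1) and (S2) can be checked at single vertices, and at each vertex $\tau'$ agrees with $\tau$ or with $\sigma'$. If edges are added, the component $P$ from (c) lies in $B(r,5M)$ and is therefore also a component in $\tau$. So every new cycle lies in $V(P)$, which gives (S3). An obstacle of $\tau'$ that contains no endpoint of a changed edge is an obstacle of $\tau$ and keeps its mark. Any other obstacle lies in $B(r,5M)$, where $\tau'$ agrees with $\sigma'$, and is hit as in $\sigma'$. The last statement is clear.
\end{proof}

\subsection{States with Few Active Vertices}

\begin{lemma}\label{counting}
A state $\sigma=(G,X)$ with $a$ active vertices satisfies
\[
\omega(\sigma)\leq\frac n6+p^*+\frac{2n}M+3a.
\]
\end{lemma}

\begin{proof}
Call a mark \emph{quiet} if neither of its endpoints is active. Call a free port \emph{ordinary} if its edge of $T^*$ is not forbidden and its vertex is not active and lies in a component of $G$ with at most $M$ vertices. At most $2a$ marks are not quiet, and at most $2(p^*+\frac nM)+2a+\frac{2n}M$ free ports are not ordinary. The weight is the number of marks plus half the number of free ports. As there are $2n$ ports, it suffices to give 12 ports to each quiet mark and 6 ports to each ordinary port, without giving any port twice.

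Below we describe several changes of $\sigma$. Since obstacles have at most $M$ vertices, each of them takes place within distance $4M$ of the quiet mark or ordinary port under consideration. It would therefore be a step at a vertex that is not active, which is a contradiction.

\medskip
\emph{Ports for the quiet marks.}
For each obstacle choose one mark that hits it and say that this mark \emph{owns} it. A mark owns at most two blocks and at most one cycle. We use the following change.
\begin{itemize}
\item[$(*)$] Let $Y$ be a nonempty set of marks. Suppose $|Y|-1$ edges of $G\cap T^*$ hit all obstacles owned by marks in $Y$, except for at most one cycle. Replace $Y$ by these edges. If there is an exceptional cycle, delete one of its edges outside $T^*$ from $G$.
\end{itemize}
The result is a state whose weight is not larger and whose potential is smaller. Applying $(*)$ with $|Y|=1$ shows that every quiet mark owns a block.

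Suppose $x$ owns the block $K$ and $h\in T^*$ leaves $V(K)$. We say that $x$ \emph{borrows along $h$} if we give it the port of $h$ at the endpoint outside $K$. This port is common, and no other mark can borrow it. Let $x$ be a quiet mark.
\begin{enumerate}
\item If $x$ owns one block $K$ and no cycle, it gets all ports at $V(K)$ and borrows along $\max\{0,12-2|V(K)|\}\leq4$ edges. This is possible by Lemma~\ref{block size}.
\item If $x$ owns one block $K$ and a cycle $C$, it gets all ports at $V(K)$ and the two ports of one edge of $C\setminus T^*$. It also borrows along two edges of $C$ that leave $V(K)$. They exist because $C$ contains both a vertex of $K$ and a plain vertex.
\item If $x$ owns two blocks, it gets all ports at their vertices that are not borrowed.
\end{enumerate}
In the first two cases $x$ gets at least 12 ports, and every edge along which it borrows lies in $G\cap T^*$ and hits all obstacles that $x$ owns. The two ports of the edge of $C\setminus T^*$ are at plain vertices and are not common, so no other mark gets them.

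Suppose $x$ borrows along $h$ at a vertex of a closed block $K'$, and let $x'$ own $K'$. Then $x'$ owns two blocks, since otherwise $(*)$ applies to $Y=\{x,x'\}$ with the edge $h$. Hence no port is given to two marks.

Now let the quiet mark $x$ own two blocks $K_1$ and $K_2$. If nothing is borrowed at $K_2$, then $x$ gets at least 8 ports there. It also gets at least 4 ports at $K_1$, because every vertex of a block has a port that is not common. The case that nothing is borrowed at $K_1$ is symmetric. So suppose $x_1$ borrows at $K_1$ along $h_1$ and $x_2$ borrows at $K_2$ along $h_2$. If $x_1\neq x_2$, then $(*)$ applies to $Y=\{x,x_1,x_2\}$ with the edges $h_1,h_2$. Thus only one mark borrows at $K_1$ and $K_2$, and $x$ gets at least $16-4=12$ ports.

\medskip
\emph{Ports for the ordinary ports.}
Consider an ordinary port at the vertex $e$ and let $f=ev$ be its edge of $T^*$. By (S1) we have $f\notin T$. The component $P$ of $G$ containing $e$ is a path that ends in $e$.

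If the port of $f$ at $v$ were free, we could add $f$ to both $G$ and $X$. A new cycle would lie in $V(P)$, and $f$ would hit all new obstacles, so this would be a step. Hence this port contains an edge $g\in G\setminus T^*$. Exchange $g$ for $f$. This closes no block, because the port of $g$ at its other endpoint becomes free. As the exchange is not a step, it must create a cycle. So $v$ lies on $P$, and $g$ does not belong to the subpath $Q$ of $P$ from $e$ to $v$. In particular, $v$ is an inner vertex of $P$.

The cycle $Q+f$ has at most $M$ vertices, so $Q$ contains an edge outside $T^*$. This edge has an endpoint different from $e$ and $v$. That endpoint, $e$ and $v$ are three plain vertices of $Q$. We give their six ports to the ordinary port.

No mark has received one of these ports. Marks of the second kind get ports at plain vertices only on cycles of $G$, and marks of the third kind get none. Suppose a mark $x$ of the first kind borrows at a vertex of $Q$ along $h$. Then $h\in G$ and $h\neq g$, so $h$ is an edge of $Q$. Exchange $g$ for $f$ and replace the mark $x$ by $h$. Since $h$ hits both the block of $x$ and the new cycle, this is a step.

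It remains to show that the paths $Q$ of different ordinary ports are disjoint. Otherwise the ports are at the two ends $e,e'$ of the same path $P$. Define $f'=e'v'$ and $g'$ for $e'$ as above. Going along $P$ from $e$, we reach $v'$ not later than $v$. So $g'=v^-v'$ is the edge just before $v'$ and $g=vv^+$ is the edge just after $v$. Exchanging both $g$ and $g'$ for $f$ and $f'$ turns $P$ into the path
\[
(v^-,\dots,e,\ v,\dots,v',\ e',\dots,v^+).
\]
No block is closed by this, because the ports of $g'$ at $v^-$ and of $g$ at $v^+$ become free. So this is a step, and the proof is complete.
\end{proof}

\subsection{An Improvement of Bounded Size}
The next lemma adapts the argument with parallel rounds from \cite[Section 2.3]{Zhong26} to states.

\begin{lemma}\label{rounds}
Suppose $p\geq\frac n6+p^*+\frac{4n}M$, and let $U$ be a vertex set of bounded size. Then there is a state of weight at most $p-M-1$ that differs from $\sigma_0$ in a bounded number of edges, none of which is incident with $U$.
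\end{lemma}

\begin{proof}
We construct states $\sigma_1,\sigma_2,\dots$ in rounds. Round $i$ takes place if $\omega(\sigma_{i-1})>\frac n6+p^*+\frac{3n}M$. By Lemma~\ref{counting} there are then at least $\frac n{3M}$ active vertices. Choose a maximal set of them with pairwise distances greater than $10M$. It has at least $\frac n{3M\Delta}$ elements, where $\Delta:=4^{10M+1}$. Choose a step at each of these vertices, which we call its \emph{center}. By Lemma~\ref{transfer} the steps can be made one after the other. Let $\sigma_i$ be the result.

Every step lowers the potential, which starts at no more than $3n$ and is nonnegative. So the number $l$ of rounds is at most $9M\Delta$. In total the weight drops by at least $\frac nM$, and a single step lowers it by a bounded amount. Only a bounded number of steps have their center within distance $10M(l+1)$ of $U$. Since $n$ is large, we can select $M+1$ steps with centers farther from $U$ that each lower the weight. Let $R$ be the set of their centers.

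Now start again from $\sigma_0$, but in round $i$ keep only the steps whose centers are within distance $10M(l-i)$ of $R$. We claim that before round $i$ we have a state that agrees with $\sigma_{i-1}$ on all vertices within distance $10M(l-i)+5M$ of $R$. This is clear for $i=1$. If it holds for $i$, then the kept steps of round $i$ can be made by Lemma~\ref{transfer}. The omitted steps change no edge at a vertex within distance $10M(l-i)-5M$ of $R$. So the claim holds for $i+1$.

The selected steps are kept and no step raises the weight, so the final weight is at most $p-M-1$. All changed edges are within distance $10Ml$ of $R$. Hence their number is bounded and they avoid $U$.
\end{proof}

\subsection{Construction of the Move}
We first show what the marks on closed blocks achieve.

\begin{lemma}\label{open}
Let $(G,X)$ be a state and $F:=G\setminus X$. Every component of $(V,T\triangle F)$ with at least one edge contains a vertex of degree less than 2 in $F$.
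\end{lemma}

\begin{proof}
Suppose all vertices of such a component $D$ have degree 2 in $F$. Then none of them has a free port or is incident with a mark, and $D$ contains an edge $f\in F\setminus T$. This edge lies in a block $K$. The next edge on the fixed trail of $K$ shares a port with $f$. So it lies in $T\setminus G$ and thus in $D$. Its other port is not free, so the edge after it lies in $G$. That edge is not a mark and hence belongs to $F\setminus T$ and to $D$. Continuing around the trail, we see that $V(K)\subseteq V(D)$ and $K\cap T^*\subseteq G$. The common ports at $V(K)$ are not free either, so $K$ is closed. By (S4) a mark is incident with $V(K)$, a contradiction.
\end{proof}

The following notion is needed for the Lin-Kernighan algorithm. We introduce it here so that one construction serves for both upper bounds.

\begin{definition}
A \emph{starter} is a non-returning alternating trail with at least three edges whose first and last edges are gaps of $T$ and whose non-tour edges are unit edges of $T^*$.
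\end{definition}

\begin{lemma}\label{move}
If $p\geq\frac n6+p^*+\frac{4n}M$, then $T$ has an improving sequential move with a bounded number of edges. If in addition there is a starter with at most $2M$ edges, the move can be chosen proper and non-returning.
\end{lemma}

\begin{proof}
If such a starter exists, call it $S$, let $w_0$ be its first vertex, and let $U$ consist of its vertices and their neighbors in $T$. Otherwise let $U=\emptyset$ and ignore $S$ in what follows. Take the state $(G,X)$ from Lemma~\ref{rounds} and put $F:=G\setminus X$. Then $F$ is acyclic and consists of at least $n-p+M+1$ unit edges.

\medskip
\emph{Splitting the difference into trails.}
Let $Z$ be the set of endpoints of the edges in $F\triangle F_0$. It has bounded size and avoids $U$. Obtain $F_1$ from $F$ by adding all gaps of $T$ that have no endpoint in $Z$. Then $F_1$ has maximum degree at most 2.

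Every component of $T\triangle F_1$ with an edge contains a vertex of degree less than 2 in $F_1$. Indeed, a vertex outside $Z$ in such a component has lost a gap and gained no edge. A component inside $Z$ is also a component of $T\triangle F$, so Lemma~\ref{open} applies.

At each vertex, pair every non-tour edge of $T\triangle F_1$ with its own tour edge of $T\triangle F_1$. This splits $T\triangle F_1$ into closed alternating trails and alternating trails of odd length, which begin and end with a tour edge. By the previous paragraph, each component contains a trail of the second kind. We can therefore splice the closed trails into the others at shared vertices until only trails of odd length are left. None of them meets $S$.

Let $F_2:=F_1\triangle E(S)$. It has maximum degree at most 2 and at least as many unit edges as $F$, and $w_0$ has degree at most 1 in it. Its non-tour edges lie in $T^*$ and their number is positive and bounded. Hence every cycle of $F_2$ contains both a tour edge and a non-tour edge, and the number of cycles is bounded. Delete one tour edge from each cycle, a gap if possible, and call the result $F_3$. A cycle without gaps contains a non-tour edge of $S$, so at most $M$ unit edges are deleted. Thus $F_3$ is acyclic and has at least $n-p+1$ unit edges.

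We regard each deleted edge as a trail of length one. Together with $S$ and the trails above, this splits $T\triangle F_3$ into alternating trails $W_1,\dots,W_t$ of odd length. Their total length is bounded, and all their non-tour edges are unit edges. Let $\gamma_i$ be the number of gaps of $W_i$ and $q:=\sum_i\gamma_i$. Each trail has one more tour edge than non-tour edges, and $|F_3|\geq(n-p+1)+(p-q)$. Therefore $t=n-|F_3|\leq q-1$, that is,
\begin{equation}\label{total gain}
\sum_{i=1}^t(\gamma_i-1)\geq1.
\end{equation}
We number the trails such that $W_1=S$ and the others appear in order of decreasing $\gamma_i$. Note that $w_0$ lies only on $W_1$.

\medskip
\emph{Joining the trails.}
For each $i$ add an auxiliary edge $e_i$ from the last vertex of $W_i$ to the first vertex of $W_{i+1}$, where $W_{t+1}:=W_1$. Together with $F_3$ these edges form a 2-regular multigraph, possibly with loops. Each of its cycles contains an auxiliary edge.

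The forest $F_3$ has $t$ paths and contains all but a bounded number of the $p\geq\frac n6$ gaps. So one of its paths contains pairwise disjoint gaps $g_1,\dots,g_t$ whose endpoints are neither on the trails nor adjacent in $T$ to a vertex on the trails. For $i=1,\dots,t$ replace $e_i$ and $g_i$ by two edges that join the ends of $e_i$ to the two ends of $g_i$. If $e_i$ and $g_i$ lie on different cycles, this merges the cycles. If they lie on the same cycle, we choose the one of the two possibilities that keeps it a single cycle. The gaps not yet used always lie on a common cycle, and this cycle absorbs the cycle of each $e_i$. So we end with a tour.

The $2t$ new edges are distinct and lie neither in $T$ nor in $F_3$. Hence the new tour arises from $T$ by the closed alternating trail $W$ that runs through $W_1,g_1,W_2,g_2,\dots,W_t,g_t$, with one new edge after each of these pieces. Its length is bounded.

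The trail $W_i$ has gain $\gamma_i+1$, a new edge costs at most 2, and $g_i$ costs 2. So after either of the two new edges at $g_j$ the gain of $W$ so far is at least $\sum_{i\leq j}(\gamma_i-1)$. By \eqref{total gain} the move is improving.

Finally, suppose $W_1=S$. Then $\gamma_1\geq2$, and the terms $\gamma_i-1$ for $i\geq2$ are nonincreasing. Together with \eqref{total gain} this shows that all the sums $\sum_{i\leq j}(\gamma_i-1)$ are positive. The first two edges of $S$ have gain 1, and inside a trail $W_i$ a tour edge and the following unit edge never lower the gain. So $W$ is proper. It is non-returning because $S$ is non-returning and $w_0$ lies on no other piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{seq upper}]
Choose $M\geq\max\{4,\frac4\epsilon\}$, and let $k\geq2$ be at least the bound from Lemma~\ref{move}. A tour without an improving sequential $k$-move is 2-optimal. For large $n$, Lemma~\ref{move} shows that it has $p<p^*+(\frac16+\epsilon)n$ gaps. The statement follows since its length is $n+p$ and $\OPT=n+p^*\geq n$.
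\end{proof}

\section{Upper Bound for the Lin-Kernighan Algorithm}\label{sec lk upper}
We keep the notation of the previous section. It remains to treat tours without a short starter.

\begin{lemma}\label{no starter}
If there is no starter with at most $2M$ edges, then $p\leq\frac n5+p^*+\frac{2n}M$.
\end{lemma}

\begin{proof}
Split $T\triangle T^*$ into as many closed alternating trails as possible. Going once around such a trail, no vertex occurs at two positions of the same parity, since otherwise we could split the trail there. Hence each trail is non-returning for every choice of its first tour edge and of its direction.

Fix a direction on each trail. For a gap $g$ of $T$ on a trail, consider the edges strictly between $g$ and the next gap $g'$ of $T$ on this trail, where $g'=g$ is possible. These stretches are pairwise edge-disjoint. So at most $\frac{2n}M$ of them have $M$ or more edges. At most $p^*$ gaps of $T$ belong to $T^*$ or have a stretch containing a gap of $T^*$. For every other gap we have $g'=g$, because otherwise $g$, its stretch and $g'$ form a starter. We call its trail a \emph{pocket}. A pocket has at most $M$ edges, contains exactly one gap of $T$, and its non-tour edges are unit edges of $T^*$. We show that there are at most $\frac n5$ pockets.

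Let $Y$ be a pocket with gap $g$ and let $w$ be a vertex of $Y$ that is not an endpoint of $g$. There are two ways to traverse $Y$ starting with $g$, and in one of them $w$ occurs at an even position. If $w$ were incident with a gap of $T$, we could append this gap there and obtain a starter. So the only vertices of $Y$ on gaps of $T$ are the endpoints of $g$.

Next we show that pockets are vertex-disjoint. Suppose another pocket $Y'$ with gap $g'$ meets $Y$. Some endpoint $w_0$ of $g'$ is not an endpoint of $g$, so $w_0\notin V(Y)$. Traverse $Y'$ from $w_0$, starting with $g'$, until we reach a vertex of $Y$. Continue along $Y$ in a direction that keeps the trail alternating, and stop after $g$. This is a starter with at most $2M$ edges, a contradiction.

A pocket has at least four vertices. If it has exactly four, it is a cycle $(u,v,a,b,u)$ with gap $uv$. Let $az$ be the tour edge at $a$ other than $ab$. Then $z\neq v$, as $va\notin T$. Also $z\neq u$, since otherwise replacing the subpath $(b,a,u,v)$ of $T$ by $(b,u,a,v)$ would be an improving 2-move. If $z$ belonged to another pocket, we could extend $(u,v,a,z)$ along that pocket up to its gap and obtain a starter with at most $M+3\leq 2M$ edges. So $z$ lies in no pocket. The same holds for the other tour neighbor of $b$.

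Thus each pocket with four vertices sends two tour edges to vertices outside all pockets, and such a vertex receives at most two of these edges. There are therefore at least as many vertices outside the pockets as there are pockets with four vertices. Hence $n$ is at least five times the number of pockets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lk upper}]
Choose $M$ and $k$ as in the proof of Theorem~\ref{seq upper}, and let $T$ be the output of the algorithm. By Lemma~\ref{lk properties} it is 2-optimal. Suppose it has $p>\frac n5+p^*+\frac{4n}M$ gaps. By Lemma~\ref{no starter} there is a starter with at most $2M$ edges. For large $n$, Lemma~\ref{move} then gives an improving sequential $k$-move that is proper and non-returning. This contradicts Lemma~\ref{lk properties}. Hence $n+p\leq\OPT+(\frac15+\epsilon)n$.
\end{proof}

\begin{remark}
Lin and Kernighan \cite{LK} showed that every improving closed alternating trail becomes proper after a suitable cyclic shift. If we allow $w_0$ as a candidate at even depths, the algorithm with $p_1\geq2k-1$ and $p_2\geq2k-4$ therefore stops only at tours without an improving sequential $k$-move. By Theorems~\ref{seq lower} and~\ref{seq upper}, this one change lowers the limit of its approximation ratio from $\frac65$ to $\frac76$. Any further improvement requires moves that are not sequential.
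\end{remark}

\begin{thebibliography}{99}
\bibitem{AMP} A.~Adamaszek, M.~Mnich, and K.~Paluch. New approximation algorithms for (1,2)-TSP. In \emph{ICALP 2018}, volume 107 of \emph{LIPIcs}, pages 9:1--9:14, 2018.
\bibitem{BK} P.~Berman and M.~Karpinski. 8/7-approximation algorithm for (1,2)-TSP. In \emph{SODA 2006}, pages 641--648, 2006.
\bibitem{CKT} B.~Chandra, H.~Karloff, and C.~Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. \emph{SIAM Journal on Computing}, 28(6):1998--2029, 1999.
\bibitem{KMSV} S.~Khanna, R.~Motwani, M.~Sudan, and U.~Vazirani. On syntactic versus computational views of approximability. \emph{SIAM Journal on Computing}, 28(1):164--191, 1998.
\bibitem{KV} B.~Korte and J.~Vygen. \emph{Combinatorial Optimization: Theory and Algorithms}. Springer, 4th edition, 2007.
\bibitem{Kotzig} A.~Kotzig. Moves without forbidden transitions in a graph. \emph{Matematick\'y \v{c}asopis}, 18(1):76--80, 1968.
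\bibitem{LK} S.~Lin and B.~W. Kernighan. An effective heuristic algorithm for the traveling-salesman problem. \emph{Operations Research}, 21(2):498--516, 1973.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. The traveling salesman problem with distances one and two. \emph{Mathematics of Operations Research}, 18(1):1--11, 1993.
\bibitem{Zhong} X.~Zhong. On the approximation ratio of the $k$-Opt and Lin-Kernighan algorithm. arXiv:1909.12755. Extended abstract in \emph{ESA 2020}.
\bibitem{Zhong3} X.~Zhong. On the approximation ratio of the 3-Opt algorithm for the (1,2)-TSP. \emph{Operations Research Letters}, 49(4):515--521, 2021.
\bibitem{Zhong26} X.~Zhong. Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of $k$-Opt. arXiv:2612.22863, 2026.
\end{thebibliography}
\end{document}
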